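# Universality of the junction dynamics in optimal control problems with several second order state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how an optimal trajectory enters an arc on which several second order state constraints are active. Let $F$ be any compactly supported smooth diffeomorphism of $\mathbb R^d$, considered on a bounded trapping region. We construct an open set of smooth problems, containing strictly convex linear quadratic ones, with local solutions that reach such an arc through infinitely many junction points. Ratios of the junction times follow, with an exponentially small error, the orbits of a diffeomorphism as close as we wish to $F$. The number of constraints depends on $F$ and on the accuracy. Linear independence, strict complementarity and quadratic growth hold, and every junction point before the limit is nontangential and concerns one constraint. It follows that every hyperbolic attractor of such a diffeomorphism occurs stably at a junction. It also follows that, in some open set of problems, a generic problem has infinitely many different stable ways of entering the same arc.

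**Keywords:** optimal control, state constraints, junction conditions, shooting equations, chattering, Newhouse phenomenon.

## 1. Introduction

The analysis of a state constrained problem usually starts from a description of its junctions. For one constraint and a regular Hamiltonian, this description goes back to Jacobson, Lele and Speyer (1971) and Maurer (1979). Bonnans and Hermant (2009a,b) treated several constraints. They proved that the shooting algorithm is well-posed when there are finitely many junction points, each nontangential and associated with one constraint, and when linear independence and a second order sufficient condition hold. They expect these hypotheses to fail for boundary arcs of order three or more, so orders one and two are the favourable case. Recent methods, such as that of Trélat and Mortari (2026), also need a finite list of arcs.

Bonnans and Hermant (2009a) single out one difficulty that is specific to several constraints: at a junction point of one constraint, the multipliers of the other active constraints jump. This observation is our starting point. If the induced jump has the wrong sign, the other constraint must leave its boundary for a short time, and its return may in turn lift the first one. We ask how complicated the resulting junction can be, and whether the junctions of generic problems can be classified.

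The known examples give some hope for a classification. Robbins (1980) and Milyutin (2000) described geometric accumulations of touch points for a constraint of order at least three. Borisov, Gael and Zelikin (2012) constructed Lagrangian manifolds of extremals with countably many tangencies, and Wang et al. (2024) analysed chattering in time optimal chains of integrators. For control constraints, Fuller's self-similar regime is persistent (Kupka, 1990; Zelikin and Borisov, 1994). The closest result that we know of is due to Zelikin, Lokutsievskiy and Hildebrand (2015). They found a particular chaotic regime near a singular extremal, for controls in a triangle, and proved that it persists.

We show that, with sufficiently many constraints of order two, junctions are as complicated as smooth dynamical systems in general. Given a compactly supported diffeomorphism with a bounded trapping region, an arbitrarily close diffeomorphism governs the junction times on an open set of problems and initial states (Theorem 1). The dynamics is determined by one positive definite matrix and one vector, so it is already present in strictly convex linear quadratic problems. As a consequence, for some fixed number of constraints, no finite list of junction types suffices even for a single generic problem (Theorem 2). We give no estimate of the number of constraints needed.

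The statement is in the spirit of realization theorems in other fields, such as Poláčik (1995) for parabolic equations and Tao (2017) for potential wells. In optimization, Boldrin and Montrucchio (1986) showed that any smooth map is the optimal policy of a sufficiently discounted concave problem. There the map is written into the cost. Here the cost can be linear quadratic, and both the discounting and the nonlinearity come from the junction times. Our limit map is a two-layer network with symmetric weights, of the kind considered by Kosko (1988). We also use three classical devices: doubling of variables, approximation by ridge functions (Pinkus, 1999), and the graph transform (Hirsch, Pugh and Shub, 1977).

Section 2 states the results. Section 3 derives the shooting equations, which reduce in a singular limit to Simpson's rule. Section 4 solves the infinite system of these equations and proves optimality. Section 5 shows that the limit map is universal, and Section 6 completes the proofs.

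**Notation.** We write $\{i{:}j\}$ for $\{i,\dots,j\}$, $\mathbf 1$ for a vector of ones, $|\cdot|$ for the maximum norm, and $[f]$ for the jump of $f$. The $3$-jet of a function consists of its value and its first three derivatives. A *junction point* is a time near which the set of active constraints is not constant. An *arc* is a maximal open interval without junction points.

## 2. Statement of the results

### 2.1. The problem

We consider

$$
\begin{cases}
\operatorname{Min}\displaystyle\int_0^T \ell(y,\dot y,u)\,dt;\qquad \ddot y=u;\\[2mm]
y(t)\ge 0,\ \ t\in[0,T];\qquad (y,\dot y)(0)=Y;\qquad (y,\dot y)(T)=0,
\end{cases}\tag{1}
$$

with $u\in L^\infty(0,T;\mathbb R^r)$. We fix $T=6$. The Lagrangian $\ell(y,v,u)$ belongs to $\mathcal L:=C^\infty(\mathbb R^{3r})$, with the topology of uniform convergence of all derivatives on compact sets. We call it *linear quadratic* if

$$\ell=\tfrac12u^\top Qu+c^\top y,\qquad Q=Q^\top\text{ positive definite}.$$

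The $r$ state constraints have order two. The gradients with respect to $u$ of their second derivatives are linearly independent.

With a trajectory $y\in W^{3,\infty}$ we associate the distribution on $(0,T)$

$$\mu:=\frac{d^2}{dt^2}\ell_u-\frac{d}{dt}\ell_v+\ell_y.\tag{2}$$

The first order optimality conditions say that $\mu$ is a nonnegative measure, and that each component vanishes where the corresponding constraint is inactive. At a jump of $y'''$,

$$\mu(\{t\})=\ell_{uu}\,[y'''].\tag{3}$$

Let $r=2n+2$. We divide the components into two groups and denote them by $y_{g,i}$, with $g\in\{0,1\}$ and $i\in\{0{:}n\}$. We set $g':=1-g$.

**Definition 1.** A feasible trajectory $y\in W^{3,\infty}$ is a *regular cascade* if there are pairwise distinct exit times $a_i^k$ ($k\ge1$) and entry times $b_i^k$ ($k\ge-1$), converging to some $t^*<T$, with

$$0<b^{k-1}_i<a^{k+1}_j<b^k_{i'}\qquad(k\ge0;\ \ i,i',j\in\{0{:}n\}),\tag{4}$$

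such that the following hold.

(i) The component $y_{g,i}$ is positive exactly on $[0,b_i^{-g})$ and on the intervals $(a_i^k,b_i^k)$ with $k\ge1$, $k\equiv g \pmod 2$.

(ii) The trajectory is smooth on the closure of each arc. For $k\equiv g$, the numbers $\alpha_i^k:=y_{g,i}'''(a_i^k+)$ and $\beta_i^k:=-y_{g,i}'''(b_i^k-)$ are positive.

(iii) The distribution $\mu$ is a finite nonnegative measure. Each component vanishes where its constraint is inactive. It has a positive density on every arc where the constraint is active, and a positive atom at every junction point $t<t^*$ where it is active.

Thus the two groups leave the boundary in turn, and all constraints are active on $[t^*,T]$. We call *flight $k$* the excursion that ends at the times $b_i^k$. Condition (ii) is the nontangential condition of Bonnans and Hermant (2009a), and (iii) includes strict complementarity. The *junction ratios* of the cascade are the vectors

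$$q^k:=\left(\frac{b_i^k-b_0^k}{b_0^{k+1}-b_0^k}\right)_{i\in\{1:n\}}\in\mathbb R^n,\qquad k\ge0.\tag{5}$$

They are unchanged by a translation or a dilation of time.

### 2.2. Main results

**Theorem 1.** *Let $F$ be a $C^\infty$ diffeomorphism of $\mathbb R^d$, equal to the identity outside a compact set. Let $\Omega$ be a nonempty bounded open set with $F(\overline\Omega)\subset\Omega$. Let $s\ge2$ be an integer and $\delta\in(0,1)$.*

*Then there exist integers $n$ and $L$, an affine map $\Lambda:\mathbb R^n\to\mathbb R^d$, and an open set $\mathcal U\subset\mathcal L$ (with $r=2n+2$) containing linear quadratic Lagrangians, with the following property. For every $\ell\in\mathcal U$ there are a $C^s$ diffeomorphism $F_\ell$ of $\mathbb R^d$, an open set $\mathcal O_\ell\subset\mathbb R^{2r}$ and a continuous open surjection $h_\ell:\mathcal O_\ell\to\Omega$ such that:*

(i) *$\|F_\ell-F\|_{C^s}<\delta$, and $F_\ell$ depends only on $\ell_{uu}(0)$ and $\ell_y(0)$.*

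(ii) *For every $Y\in\mathcal O_\ell$, problem (1) has a local solution (for the $L^\infty$ norm of the control), with quadratic growth in $L^2$, which is a regular cascade. If $\ell$ is convex, it is the unique global solution.*

(iii) *The junction ratios of this solution satisfy*

$$\big|\Lambda(q^{2L\nu})-F_\ell^{\,\nu}(h_\ell(Y))\big|\le\delta^{\nu+1}\qquad\text{for all }\nu\ge0.\tag{6}$$

(iv) *The set of pairs $(\ell,Y)$ with $\ell\in\mathcal U$ and $Y\in\mathcal O_\ell$ is open.*

Any feature of $F$ on $\Omega$ that survives small $C^s$ perturbations is therefore realized exactly. Here is one instance.

**Corollary 1.** *Assume in addition that $\mathcal A:=\bigcap_{\nu\ge0}F^\nu(\Omega)$ is a transitive hyperbolic attractor, and that $\delta$ is small. For every $\ell\in\mathcal U$ and every $Y$ in a residual subset of $\mathcal O_\ell$, the limit points of $\Lambda(q^{2L\nu})$ form a set on which $F_\ell$ is topologically conjugate to $F|_{\mathcal A}$.*

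For example, the limit set can be a solenoid or a Plykin attractor.

Call a periodic sequence $(\bar q^k)$ a *stable mode* of $\ell$ if, for all $Y$ in a nonempty open set, (1) has a local solution which is a regular cascade with $q^k-\bar q^k\to0$.

**Theorem 2.** *There are an integer $r$ and a nonempty open set $\mathcal V\subset\mathcal L$ such that every $\ell$ in a residual subset of $\mathcal V$ has infinitely many stable modes, distinct even up to a shift of the index. The same holds within the finite dimensional set of linear quadratic Lagrangians, where the solutions are unique and global.*

## 3. The shooting equations of a cascade

### 3.1. A family of linear quadratic problems

A *network* consists of

- distinct numbers $\theta_0=0,\theta_1,\dots,\theta_n$ in $(-1,1)$;
- vectors $w_0=0,w_1,\dots,w_n$ in some space $\mathbb R^N$;
- weights $m_{g,i}>0$, for $g\in\{0,1\}$ and $i\in\{1{:}n\}$.

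In Sections 3 and 4 the network and the integer $s$ are fixed. The constants in $O(\cdot)$ may depend on them, but not on the small parameter $\varepsilon>0$. Set

$$K_{ij}:=1+\varepsilon(\theta_i+\theta_j)+w_i\cdot w_j,\qquad D_g:=\operatorname{diag}(1,\varepsilon m_{g,1},\dots,\varepsilon m_{g,n}),$$

$$M:=\begin{pmatrix}D_0^{-1}&4\varepsilon K\\4\varepsilon K&D_1^{-1}\end{pmatrix},\qquad c:=\begin{pmatrix}D_0\mathbf 1\\D_1\mathbf 1\end{pmatrix},\qquad \ell_\varepsilon:=\tfrac12u^\top M^{-1}u+c^\top y.\tag{7}$$

For small $\varepsilon$, the matrix $M$ is symmetric positive definite and $M\mathbf 1>0$. Put

$$\hat\mu_g:=D_g^{-1}\mu_g,\qquad A_g:=KD_g,\qquad \gamma_g:=\mathbf 1+4\varepsilon A_{g'}\mathbf 1.$$

For $\ell=\ell_\varepsilon$, equation (2) becomes

$$y_g^{(4)}=\hat\mu_g+4\varepsilon A_{g'}\hat\mu_{g'}-\gamma_g,\qquad g\in\{0,1\}.\tag{8}$$

The limit $\varepsilon\to0$ will involve the cubic polynomial

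$$p(t):=(1-t)(1+t)^2.$$

For $X=(x,\rho)\in\mathbb R^n\times\mathbb R^n$ and $\xi\in\mathbb R^N$, define

$$\Xi_g^\pm(X):=\sum_{j=1}^n m_{g,j}(1+\rho_j)\,p(\pm x_j)\,w_j,\qquad \iota(\xi):=\big((\theta_i+w_i\cdot\xi)_{i\in\{1:n\}},\,0\big).\tag{9}$$

We always set $x_0=\rho_0=0$.

### 3.2. Transitions

For $\ell\in\mathcal L$, let

$$\ell^\tau(y,v,u):=\tau^{-4}\big(\ell(\tau^4y,\tau^3v,\tau^2u)-\ell(0)-\tau^3\ell_v(0)v-\tau^2\ell_u(0)u\big).$$

By Taylor's formula, this extends to a smooth function of $(\tau,y,v,u)$ which depends continuously on $\ell$, and

$$\ell^0=\tfrac12u^\top\ell_{uu}(0)u+\ell_y(0)y.\tag{10}$$

We have $(\ell^\tau)^\sigma=\ell^{\sigma\tau}$ and $\ell_\varepsilon^\tau=\ell_\varepsilon$. The subtracted terms do not contribute to (2). Hence, for $\tau>0$, passing from $y$ to $\tau^{-4}y(t_0+\tau\,\cdot)$ turns the optimality conditions for $\ell$ into those for $\ell^\tau$.

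For a cascade, *frame $k$* is this change of variables with

$$t_0=b_0^k,\qquad \tau=\tau_k:=3\varepsilon\beta_0^k.$$

In frame $k$, we write the junction times and the jumps of the third derivative as follows:

$$
\begin{array}{lll}
\text{entry points of flight }k: & \text{time } x_i, & \text{jump }(1+\rho_i)/(3\varepsilon);\\[1mm]
\text{exit points of flight }k+1: & \text{time } -1+P_{1,i}, & \text{jump }\frac13+P_{2,i}.
\end{array}\tag{11}
$$

This defines $X^k=(x,\rho)\in\mathbb R^{2n}$ and $P^k=(P_1,P_2)\in\mathbb R^{2n+2}$.

Conversely, let $g$ and $(X,P,\tau)$ be given. We reconstruct the corresponding piece of trajectory by shooting, with the Lagrangian $\ell^\tau$. When the components in a set $J$ are free and the others are zero, the equation $\mu_J=0$ is a fourth order differential system for $y_J$.

Start at $t=0$ from an arbitrary $3$-jet, with all components free. Visit the entry times in (11) in the order of increasing $\theta_i$. At the $i$th of them, record the $3$-jet of $y_{g,i}$, and then fix this component at zero. The components that remain free keep their $2$-jets. Their third derivatives jump so that their components of (3) vanish, with $\ell^\tau_{uu}$ evaluated on arrival. At the end only group $g'$ is free. We denote the resulting solution by $y^+$.

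Starting again from $t=0$, visit the exit times, also in the order of increasing $\theta_i$, and treat the components $y_{g',i}$ in the same way. This gives a solution $y^-$ for which only group $g$ is free. Integration in either direction of time is allowed, so the procedure is smooth in the data whatever the actual order of the times.

The result is a *transition* if the recorded jets are

$$\big(0,0,0,-(1+\rho_i)/(3\varepsilon)\big)\ \text{ at the entry times},\qquad \big(0,0,0,\tfrac13+P_{2,i}\big)\ \text{ at the exit times}.\tag{12}$$

Let $B_i$ be the quartic polynomial with the $i$th entry jet in (12) and with fourth derivative $-\gamma_{g,i}$. Let $E_i$ be the quartic polynomial with the $i$th exit jet and with fourth derivative $-\gamma_{g',i}$.

**Lemma 1.** *Fix a small $\varepsilon$, a compact set of data $(X,P,\tau)$ and a bounded time interval. For $\ell$ near $\ell_\varepsilon$ there is a transition, with $y^\pm$ defined on that interval. It is smooth in the data, and it depends continuously on $\ell$ together with all its derivatives. For $\ell=\ell_\varepsilon$,*

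$$y^+=E-4\varepsilon A_gB,\qquad y^-=B-4\varepsilon A_{g'}E.\tag{13}$$

*Proof.* Let $\ell=\ell_\varepsilon$. While the entry times are visited, $\hat\mu_{g'}=0$. By (8), a component of $y_g$ remains the same polynomial as long as it is free. The same holds for $y_{g'}$ while the exit times are visited. So the recorded jets are those of the initial polynomials, and the map from the initial jet to the recorded jets is an affine isomorphism of $\mathbb R^{4r}$. Condition (12) says that these polynomials are $B$ and $E$.

While the entry times are visited, (8) also shows that $y_{g'}-4\varepsilon A_gy_g$ has a constant fourth derivative. It therefore remains the polynomial $E-4\varepsilon A_gB$. At the end $y_g=0$, which gives the first formula in (13). The second is symmetric.

For $\ell$ near $\ell_\varepsilon$, apply the smooth dependence of solutions of differential equations and the implicit function theorem. ∎

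### 3.3. Matching two transitions

Let $(X,\tau)$ be given for one transition, and let $P'$ be given for the next. The unknowns are the times and jumps $(a_i,\alpha_i,b_i,\beta_i)_{i\in\{0:n\}}$ of the flight that connects them, written in the frame of the first. They determine

$$
\begin{gathered}
P=(a+\mathbf 1,\ \alpha-\tfrac13\mathbf 1),\qquad \sigma=3\varepsilon\beta_0,\qquad \tau'=\sigma\tau,\\
x_i'=(b_i-b_0)/\sigma,\qquad \rho_i'=\beta_i/\beta_0-1.
\end{gathered}\tag{14}
$$

Let $y^+$ come from the transition with data $(g,X,P,\tau)$, and $\tilde y^-$ from the one with data $(g',X',P',\tau')$. The functions $y^+(t)$ and $\sigma^4\tilde y^-((t-b_0)/\sigma)$ solve the same differential system. The *matching equation* says that their $3$-jets agree at $t=b_0$. It has $4n+4$ components and as many unknowns.

**Proposition 1.** *For small $\varepsilon$ there is a neighbourhood $\mathcal N_\varepsilon$ of $\ell_\varepsilon$ with the following property. For $\ell\in\mathcal N_\varepsilon$, $|(X,\tau)|\le3$ and $|P'|\le1$, the matching equation has a solution, smooth in $(X,\tau,P')$ and continuous in $\ell$, which satisfies*

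$$P=O(\varepsilon),\qquad b_i=1+O(\varepsilon),\qquad \beta_i=\tfrac13+O(\varepsilon),\tag{15}$$

$$X'=\iota(\Xi_g^+(X))+O(\varepsilon),\tag{16}$$

$$(a_0-a_i)/\varepsilon=\theta_i+w_i\cdot\Xi_g^-(X)+O(\varepsilon).\tag{17}$$

*The remainders are estimated in $C^{s+2}$, uniformly in $\ell\in\mathcal N_\varepsilon$.*

*Proof.* a) Let $\ell=\ell_\varepsilon$, and let $B',E'$ be the polynomials of the second transition, written in the first frame. By (13), the matching equation is

$$B'-E+4\varepsilon A_g(B-E')=0.$$

With $\varphi(\cdot)=(\cdot-t)^3/6$ we have

$$(B_i'-E_i)(t)=\alpha_i\varphi(a_i)+\beta_i\varphi(b_i)-\gamma_{g',i}\int_{a_i}^{b_i}\varphi,$$

and there is a similar formula for $B-E'$. These functions $\varphi$ span the cubic polynomials. So the matching equation says that, for all $i$ and all $\varphi$ of degree at most three,

$$
\begin{aligned}
&\alpha_i\varphi(a_i)+\beta_i\varphi(b_i)-\gamma_{g',i}\int_{a_i}^{b_i}\varphi\\
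&\quad+\sum_{j=0}^n(A_g)_{ij}\Big(\tfrac43(1+\rho_j)\varphi(x_j)+4\varepsilon\alpha_j^+\varphi(a_j^+)+4\varepsilon\gamma_{g,j}\int_{x_j}^{a_j^+}\varphi\Big)=0.
\end{aligned}\tag{18}
$$

Here $a_j^+=b_0+\sigma(P'_{1,j}-1)$ and $\alpha_j^+=\sigma(P'_{2,j}+\frac13)$. This system is polynomial in all variables, including $\varepsilon$.

b) At $\varepsilon=0$, the entry $(A_g)_{ij}$ equals $1$ for $j=0$ and $0$ otherwise. Then (18) reads

$$\alpha_i\varphi(a_i)+\tfrac43\varphi(0)+\beta_i\varphi(b_i)-\int_{a_i}^{b_i}\varphi=0.$$

Simpson's rule gives the solution $(a_i,\alpha_i,b_i,\beta_i)=(-1,\frac13,1,\frac13)$. The derivative of the left-hand side at this point is

$$\varphi(-1)(d\alpha_i+da_i)+\tfrac13\varphi'(-1)\,da_i+\varphi(1)(d\beta_i-db_i)+\tfrac13\varphi'(1)\,db_i.\tag{19}$$

It is invertible by Hermite interpolation. The implicit function theorem gives a solution which is analytic in $(\varepsilon,X,P')$, up to and including $\varepsilon=0$. This proves (15).

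c) Subtract row $0$ of (18) from row $i$. We have $\gamma_{g',i}-\gamma_{g',0}=O(\varepsilon^2)$ and

$$(A_g)_{i0}-(A_g)_{00}=\varepsilon\theta_i,\qquad (A_g)_{ij}-(A_g)_{0j}=\varepsilon m_{g,j}\,w_i\cdot w_j+O(\varepsilon^2)\quad(j\ge1).$$

If $\varphi(\pm1)=0$, then (19) gives

$$\varphi'(-1)(a_i-a_0)+\varphi'(1)(b_i-b_0)+4\varepsilon\Big(\theta_i\varphi(0)+\sum_{j=1}^n m_{g,j}(1+\rho_j)\varphi(x_j)\,w_i\cdot w_j\Big)=O(\varepsilon^2).$$

Now $p(\pm1)=p'(-1)=0$, $p(0)=1$ and $p'(1)=-4$. Since $\sigma=\varepsilon(1+O(\varepsilon))$, the choice $\varphi=p$ gives (16). The choice $\varphi=p(-\,\cdot)$ gives (17). By analyticity, the estimates also hold for the derivatives with respect to the data.

d) Fix $\varepsilon$. By Lemma 1, the matching equation for $\ell$ converges with all derivatives to the one for $\ell_\varepsilon$ as $\ell\to\ell_\varepsilon$, on a neighbourhood of the compact set of solutions just found. These solutions are nondegenerate, so they persist and vary continuously in $C^{s+2}$. For $\mathcal N_\varepsilon$ small enough, the left-hand sides of (15)–(17) change by less than $\varepsilon$ in that norm. ∎

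## 4. Construction of optimal cascades

### 4.1. An invariant graph

Proposition 1 gives $(X^{k+1},\tau_{k+1},P^k)$ in terms of $(X^k,\tau_k,P^{k+1})$. The following lemma removes the dependence on the future. We shall use it twice.

**Lemma 2.** *Let $s\ge1$. Let $\mathcal F(Z,P)\in\mathbb R^{d_1}$ and $\mathcal G(Z,P)\in\mathbb R^{d_2}$ be $C^{s+1}$ functions of $Z\in\mathbb R^{d_1}$ and $P\in\mathbb R^{d_2}$, $|P|\le1$. Assume that the derivatives of $\mathcal F$ of orders $1$ to $s+1$ are bounded by $C_0\ge1$, and that $\|\mathcal G\|_{C^{s+1}}\le\eta$. If $\eta$ is small, there are $C^s$ maps $R$ and $\Pi$ such that*

$$R(Z)=\mathcal F\big(Z,\Pi(R(Z))\big),\qquad \Pi(Z)=\mathcal G\big(Z,\Pi(R(Z))\big),\tag{20}$$

$$\|\Pi\|_{C^s}+\|R-\mathcal F(\cdot,0)\|_{C^s}\le C\eta.$$

*The constant $C$ and the bound on $\eta$ depend only on $C_0$, $s$ and the dimensions. The maps $R,\Pi$ depend continuously on $\mathcal F,\mathcal G$ for uniform convergence.*

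*Proof.* Consider the maps $\Pi$ whose derivatives of orders $0$ to $s$, and the Lipschitz constant of the last one, are bounded by $1/(2C_0)$. They form a complete metric space for the uniform distance.

For such a $\Pi$, the first equation in (20) has a unique solution $R_\Pi$, by contraction. Implicit differentiation bounds its derivatives of orders $1$ to $s$, and the Lipschitz constant of the last one, in terms of $C_0$. The right-hand side of the second equation then defines a map $\Pi^*$ whose corresponding norms are at most $C\eta$.

For two maps $\Pi_1,\Pi_2$, the first equation gives

$$\|\Pi_1\circ R_{\Pi_1}-\Pi_2\circ R_{\Pi_2}\|_\infty\le2\|\Pi_1-\Pi_2\|_\infty.$$

So, for small $\eta$, the map $\Pi\mapsto\Pi^*$ sends the space into itself and is a uniform contraction. Its fixed point has the stated properties. ∎

Take $Z=(X,\tau)$, and let $\mathcal F=(X',\tau')$ and $\mathcal G=P$ be given by Proposition 1. Multiply both by a fixed cutoff function of $Z$, equal to $1$ for $|Z|\le2$ and supported in $|Z|<3$. The proof of Lemma 2 applies unchanged to two copies of the $Z$ space, indexed by $g$ and exchanged by $\mathcal F$. Using it with $s+1$ in place of $s$, we obtain maps $R_g,\Pi_g$ such that, for $|Z|\le2$,

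$$R_g(X,\tau)=\big(\iota(\Xi_g^+(X)),0\big)+O(\varepsilon),\qquad \Pi_g=O(\varepsilon)\qquad\text{in }C^{s+1}.\tag{21}$$

Consider a sequence defined by

$$(X^{k+1},\tau_{k+1})=R_g(X^k,\tau_k),\qquad P^k=\Pi_g(X^k,\tau_k),\qquad g\equiv k.\tag{22}$$

If it stays in $|Z|\le2$, it solves all the matching equations.

The subspace $\tau=0$ is invariant, and the fixed point iteration restricts to it. By (10), the restriction of $R_g$ and $\Pi_g$ to this subspace depends only on $\ell_{uu}(0)$ and $\ell_y(0)$.

### 4.2. Sign conditions and optimality

Let $\mathcal D$ be the open set of those $X$ with $|x|<1$ and $|\rho|<\frac12$ for which the three lists

$$(x_i)_{i\in\{0:n\}},\qquad \big(\theta_i+w_i\cdot\Xi_g^-(X)\big)_{i\in\{0:n\}}\quad(g=0,1)$$

are strictly ordered in the same way as $(\theta_i)$.

Fix open intervals $I_0,\dots,I_n$ whose closures are disjoint and contained in $(0,1)$. Let $\mathcal W\subset\mathbb R^{2n+3}$ be the set of vectors $W=(b_0^0,b^{-1},\beta^{-1})$ with

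$$b_0^0\in(3,4),\qquad b_i^{-1}\in I_i,\qquad \beta_i^{-1}\in(2,3).$$

The superscript $-1$ is the index of the flight.

**Proposition 2.** *Let $\mathcal D_0\subset\mathcal D$ be compact. For small $\varepsilon$ there is an open set $\mathcal U\subset\mathcal N_\varepsilon$, containing linear quadratic Lagrangians, with the following property. Let $\ell\in\mathcal U$ and $W\in\mathcal W$. Let (22) hold, with $\tau_0\in[\frac12,1]$ and $X^k\in\mathcal D_0$ for all $k$. Then there is a regular cascade with these data, and:*

(i) *it has the optimality properties of Theorem 1(ii);*

(ii) *its initial state is a continuous function of $(\ell,X^0,\tau_0,W)$, and is injective in $(X^0,\tau_0,W)$ for fixed $\ell$.*

*Proof.* We shrink $\mathcal N_\varepsilon$ finitely many times.

a) *Order of the junction points.* In frame $k$, the exit points of flight $k+1$ are at $-1+O(\varepsilon)$. By (17) they are distinct, and they decrease as $\theta_i$ increases. The entry points of flight $k$ lie in a fixed compact subset of $(-1,1)$ and increase with $\theta_i$. The exit points of flight $k+2$ are at $1+O(\varepsilon)$.

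So the times occur in the order used to define the transitions. By the matching equations, the transitions join into a $C^2$, piecewise smooth trajectory.

Continue this trajectory backwards to time $0$. On the way, free the component $y_{1,i}$ at time $b_i^{-1}$, with the jet $(0,0,0,-\beta_i^{-1})$, and use the same jump rule as before for the other free components. Since $a_i^1=b_0^0-\tau_0+O(\varepsilon)>1$, the inequalities (4) hold.

By (15), $\tau_{k+1}=\varepsilon(1+O(\varepsilon))\tau_k$ and $b_0^{k+1}-b_0^k=(1+O(\varepsilon))\tau_k$. So the junction points converge to some $t^*<6$. Set $y=0$ on $[t^*,T]$.

b) *Feasibility and densities.* We claim that every active component of $\hat\mu$ has density $1+O(\varepsilon)$. We also claim that, in frame $k$, the components of flight $k+1$ satisfy

$$
y_{g',i}'''(t)=\begin{cases}\ \ \frac13-(t-a_i)+O(\varepsilon),&a_i<t<0,\\[1mm] -\frac13+(b_i-t)+O(\varepsilon),&0<t<b_i.\end{cases}\tag{23}
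$$

This flight is determined by $\ell$ and by $(X^k,\tau_k,P^{k+1})$, which lies in a compact set. By a), its junction points are separated by at least a constant times $\varepsilon^2$. Replace $\ell$ by $\ell_\varepsilon$, keeping $(X^k,\tau_k,P^{k+1})$. If $\mathcal N_\varepsilon$ is small, the junction points move by less than $\varepsilon^3$ and keep their order. On corresponding arcs, $y'''$ and the density of $\hat\mu$ change by less than $\varepsilon$. It thus suffices to prove the claims for $\ell_\varepsilon$.

On an arc, the free components of $\hat\mu$ vanish, and the left-hand side of (8) vanishes for the active components. This gives the claim on densities.

At a junction point of one group, the other group is entirely free. By (8), the only atom of $\hat\mu$ there belongs to the constraint that enters or exits, and it equals the jump of the third derivative of that component. Since $(A_g)_{ij}=O(\varepsilon)$ for $j\ge1$, equation (8) gives, on $(a_i,b_i)$,

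$$y_{g',i}^{(4)}=-1+\tfrac43\delta_0+\text{a measure of total variation }O(\varepsilon),$$

where $\delta_0$ is the Dirac mass at $0$. Together with (15), this proves (23).

Integrating (23) three times from $a_i$, we get

$$y_{g',i}(t)=(t-a_i)^3\Big(\frac1{18}-\frac{t-a_i}{24}+O(\varepsilon)\Big)>0\qquad\text{on }(a_i,0].$$

The same argument applies on $[0,b_i)$.

The initial flights are treated by the same comparison with $\ell_\varepsilon$, in the original time. The claim on densities holds as before. On $[0,b_i^{-1})$ we have $y_{1,i}'''\le-1+O(\varepsilon)$. On $[0,b_i^0)$ we have $y_{0,i}'''=-\beta_i^0+O(1)$, with $\beta_i^0\ge1/(12\varepsilon)$. Both third derivatives are negative, so both components are positive.

c) *Atoms.* The trajectories constructed so far have $(y,\dot y,u)$ in a bounded set depending only on $\varepsilon$. Let $\mathcal K$ be a closed ball containing a unit neighbourhood of this set. Let $\mathcal U$ be the set of those $\ell$ in the interior of $\mathcal N_\varepsilon$ for which, on $\mathcal K$, the off-diagonal entries of $\ell_{uu}^{-1}$ within each group are negative.

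This set is open. It contains the linear quadratic Lagrangian

$$\ell_\varepsilon+\tfrac{\vartheta}{2}(\mathbf 1^\top u)^2\tag{24}$$

for small $\vartheta>0$. Indeed, the inverse Hessian of (24) is $M$ minus a positive multiple of $(M\mathbf 1)(M\mathbf 1)^\top$.

Let $\ell\in\mathcal U$, let $t<t^*$ be a junction point, and let $I$ be the set of constraints active at $t$. This set lies in one group, and $\mu(\{t\})$ vanishes outside $I$. By (3),

$$(\ell_{uu}^{-1})_{II}\,\mu_I(\{t\})=[y''']_I.$$

The right-hand side has one positive entry, and its other entries are zero. A symmetric positive definite matrix with negative off-diagonal entries has an inverse with positive entries. Hence $\mu_I(\{t\})>0$.

d) *The limit point.* The transitions are uniformly bounded in their frames. So $y$ and its first three derivatives tend to $0$ at $t^*$. The densities of $\mu$ are bounded, and the atoms of transition $k$ are bounded by a constant (depending on $\varepsilon$) times $\tau_k$.

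It follows that $\frac{d}{dt}\ell_u-\ell_v$ has bounded variation and is continuous at $t^*$. Thus $\mu$ is a finite measure with no atom at $t^*$. On $(t^*,T)$ its density is $\ell_y(0)>0$. We have obtained a regular cascade.

e) *Optimality.* Let $J$ denote the cost. Let $y+z$ be feasible, with its values and first two derivatives in $\mathcal K$. If $\mathcal N_\varepsilon$ is small, $D^2\ell$ is close to $D^2\ell_\varepsilon$ on $\mathcal K$. Since $z$ and $\dot z$ vanish at both ends, Taylor's formula and Poincaré's inequality give, for some $c_0>0$,

$$J(y+z)-J(y)\ge\int z\cdot d\mu+c_0\|\ddot z\|_2^2=\int(y+z)\cdot d\mu+c_0\|\ddot z\|_2^2\ge c_0\|\ddot z\|_2^2.$$

This proves local optimality and quadratic growth. For convex $\ell$, a strict local solution is the unique global one.

The inequality also shows that two of our cascades with the same initial state coincide. Since $(X^0,\tau_0,W)$ can be read from the cascade, injectivity follows. Continuity follows from Lemmas 1 and 2. ∎

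## 5. Universality of the limit map

By (21), two consecutive steps act in the limit, on the image of $\iota$, as

$$(\Xi_1^+\circ\iota)\circ(\Xi_0^+\circ\iota).$$

Each factor is a gradient, which reflects the symmetry of $\ell_{uu}$. We first show that this restriction does not limit the attracting dynamics. By a *cubic potential* we mean the sum of a quadratic form and a cubic form.

**Lemma 3.** *Let $f:\mathbb R^d\to\mathbb R^d$ be polynomial. There are integers $N$ and $L$, cubic potentials $\Psi_0,\Psi_1$ on $\mathbb R^N$, and affine coordinates $(z,\xi')\in\mathbb R^d\times\mathbb R^{N-d}$, such that $H:=\nabla\Psi_1\circ\nabla\Psi_0$ satisfies, on bounded sets,*

$$H^L(z,\xi')=\big(f(z)+O(|\xi'|),\ O(|\xi'|^2)\big).\tag{25}$$

*Proof.* Write $f=f_{L-1}\circ\dots\circ f_0$, with $L\ge3$ and with maps $f_j:\mathbb R^{d_j}\to\mathbb R^{d_{j+1}}$ of degree at most two, where $d_0=d_L=d$. To do so, compute the monomials one degree at a time and finish with an affine map. Let $\hat f_j(\chi,z)$ be the homogeneous quadratic map with $\hat f_j(1,z)=f_j(z)$.

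Let $\zeta$ consist of $L$ blocks $(\chi_j,z_j)\in\mathbb R\times\mathbb R^{d_j}$, indexed modulo $L$. Define $G(\zeta)$ by letting its block $j+1$ be

$$\big(2\chi_0-\chi_0^2,\ \hat f_0(\chi_0,z_0)\big)\ \text{ if }j=0,\qquad \big(\chi_j^2,\ \hat f_j(\chi_j,z_j)\big)\ \text{ if }j\ne0.$$

Let $\mathcal M_j$ be the affine subspace where $\chi_j=1$ and all blocks other than $j$ vanish. Then $G$ maps $\mathcal M_j$ into $\mathcal M_{j+1}$, where it acts as $f_j$.

If $\zeta$ is within $\eta$ of $\mathcal M_0$, then $G(\zeta)$ is within $O(\eta^2)$ of $\mathcal M_1$. Indeed, $2\chi_0-\chi_0^2=1-(1-\chi_0)^2$, and the other blocks are homogeneous quadratic in quantities of size $\eta$. Hence $G^L(\zeta)$ is within $O(\eta^2)$ of $\mathcal M_0$.

Now double the variables. For $\xi=(\zeta,\zeta^*)$, set

$$\Psi_0:=\zeta^*\cdot G(\zeta),\qquad \Psi_1:=\zeta\cdot\zeta^*.$$

These are cubic potentials, and

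$$H(\zeta,\zeta^*)=\big(G(\zeta),\ DG(\zeta)^\top\zeta^*\big).$$

After two steps, $\zeta^*$ has been multiplied by the transpose of $DG(\zeta)\,DG(G(\zeta))$.

This product vanishes for $\zeta\in\mathcal M_0$. Its left factor annihilates all blocks other than $0$. The range of its right factor has no component in block $0$, because that block of $G$ is homogeneous quadratic in block $L-1$, which vanishes on $\mathcal M_1$. So, if $\xi$ is within $\eta$ of $\mathcal M_0\times\{0\}$, the second component of $H^2(\xi)$ is $O(\eta^2)$, and so is that of $H^L(\xi)$.

Take $z=z_0$, and let $\xi'$ consist of $\chi_0-1$, the other blocks of $\zeta$, and $\zeta^*$. This gives (25). ∎

Next we realize the two gradients by a network, while keeping the junction points in a fixed order.

**Lemma 4.** *Let $\Psi_0,\Psi_1$ be cubic potentials on $\mathbb R^N$. There are networks depending on a small parameter $\kappa>0$, with $n$ and $(\theta_i)$ independent of $\kappa$, such that $\iota$ is injective, $w_i=O(\kappa)$, and*

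$$\Xi_g^+\circ\iota=\nabla\Psi_g+O(\kappa),\qquad \Xi_g^-\circ\iota=O(1).\tag{26}$$

*The estimates hold on bounded sets, with all derivatives. In particular, for small $\kappa$, $\iota$ maps any given bounded set into a compact subset of $\mathcal D$.*

*Proof.* a) We claim that the vectors

$$V(\theta,t):=\big(t\,p(\theta),\ t\,p(-\theta),\ t^2p'(\theta),\ t^2p'(-\theta),\ t^3p''(\theta)\big),\qquad |\theta|<1,\ t\in\mathbb R,$$

generate $\mathbb R^5$ as a convex cone. Let a linear form $(\lambda_1,\dots,\lambda_5)$ be nonnegative on all of them. For each $\theta$ we obtain a polynomial in $t$ which is nonnegative and vanishes at $0$. Its coefficients of $t$ and $t^3$ must vanish, so $\lambda_1=\lambda_2=\lambda_5=0$.

The function $\lambda_3p'(\theta)+\lambda_4p'(-\theta)$ is then nonnegative on $(-1,1)$. Its integral is zero, since $p(\pm1)=0$. So it vanishes identically, and its values at $\theta=\pm1$ give $\lambda_3=\lambda_4=0$. The claim follows.

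Therefore finitely many vectors $V(\theta_j,t_j)$ generate $\mathbb R^5$ as a convex cone. This property survives small changes of the $\theta_j$. Such a family satisfies a linear relation with positive coefficients. Adding a large multiple of this relation, we can write the points of any bounded set as combinations of the family with bounded positive coefficients, which are affine functions of the point.

b) Choose a finite set of vectors $e\in\mathbb R^N$ such that the functions $(e\cdot\xi)^2$ and $(e\cdot\xi)^3$ span the quadratic and the cubic forms. These vectors span $\mathbb R^N$, and we can write

$$\nabla\Psi_g(\xi)=\sum_e\big(\lambda_{g,e}(e\cdot\xi)+\lambda'_{g,e}(e\cdot\xi)^2\big)e.$$

For each $e$ take a family as in a), choosing all the $\theta_j$ of all the families distinct and nonzero. Within the family of $e$, choose bounded coefficients $\bar m_{g,j}>0$ with

$$\sum_j\bar m_{g,j}V(\theta_j,t_j)=(0,\ 0,\ \kappa\lambda_{g,e},\ 0,\ 2\lambda'_{g,e}).$$

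Set $w_j:=\kappa t_je$ and $m_{g,j}:=\kappa^{-3}\bar m_{g,j}$. By Taylor's formula, this family contributes to $\Xi_g^+(\iota(\xi))$ the term

$$\kappa^{-2}\sum_j\bar m_{g,j}\,t_j\,p(\theta_j+\kappa t_j\,e\cdot\xi)\,e=\big(\lambda_{g,e}(e\cdot\xi)+\lambda'_{g,e}(e\cdot\xi)^2\big)e+O(\kappa).$$

In its contribution to $\Xi_g^-$, the terms in $\kappa^{-2}$ and $\kappa^{-1}$ cancel. This proves (26). The $w_j$ span $\mathbb R^N$, so $\iota$ is injective. Finally, at $X=\iota(\xi)$ the lists in the definition of $\mathcal D$ are all equal to $(\theta_i)+O(\kappa)$. ∎

## 6. Proofs of the main results

### 6.1. Realization of a diffeomorphism

*Proof of Theorem 1.* a) *The return map.* Let $\Omega'$ be a bounded open neighbourhood of $\overline\Omega$ with $F(\overline{\Omega'})\subset\Omega$. Let $\mathcal B$ be a closed ball whose interior contains $\overline{\Omega'}$. We make five successive choices. Each introduces an error that can be made arbitrarily small in $C^{s+1}$.

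1. Choose a polynomial map $f$ close to $F$ on $\mathcal B$, and apply Lemma 3.

2. Put $\xi'=\eta_1\omega_1$, with $\eta_1$ small. Since $H$ is polynomial, (25) shows that $H^L$, in the coordinates $(z,\omega_1)$, is close to $(f(z),0)$ for $z\in\mathcal B$ and $|\omega_1|\le1$.

3. Apply Lemma 4 with $\kappa$ small. The same is then true with $H$ replaced by $(\Xi_1^+\circ\iota)\circ(\Xi_0^+\circ\iota)$. Moreover, $\iota$ maps the starting points and their $2L$ successive images into a compact subset of $\mathcal D$.

4. Choose a linear complement $S$ of the direction of $\iota(\mathbb R^N)$ in $\mathbb R^{2n}$ that contains $\{x=0\}$. Introduce affine coordinates by
$$X=\iota(z,\eta_1\omega_1)+\eta_2\omega_2,\qquad \omega_2\in S,\tag{27}$$
where $S$ is identified with a coordinate space. Then $z=\Lambda(x)$ for an affine map $\Lambda$. The map $(\iota\circ\Xi_1^+\circ\iota\circ\Xi_0^+)^L$ takes its values in $\{\omega_2=0\}$, and its dependence on $\omega_2$ is $O(\eta_2)$. For small $\eta_2$ it is close to $(f(z),0,0)$ when $z\in\mathcal B$ and $|\omega_1|,|\omega_2|\le1$. All the intermediate points lie in the interior of a compact set $\mathcal D_0\subset\mathcal D$.

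5. Take $\varepsilon$ small, and let $\mathcal U$ be given by Proposition 2. Along (22), we have $q^k=x^k/b_0$, where $b_0=1+O(\varepsilon)$ is now a $C^{s+1}$ function of $(X^k,\tau_k)$. For even $k$, this defines a change of coordinates $\Gamma(x,\rho,\tau):=(q,\rho,\tau)$ which is $O(\varepsilon)$-close to the identity.

Let $\mathcal P$ be the map $\Gamma\circ(R_1\circ R_0)^L\circ\Gamma^{-1}$, written in the coordinates (27), and put $\omega:=(\omega_1,\omega_2,\tau)$. By (21), for any prescribed $\eta>0$ the choices can be made so that

$$\|\mathcal P-(F,0)\|_{C^{s+1}}\le\eta\qquad\text{on }\mathcal B\times\{|\omega|\le1\},\quad\text{for all }\ell\in\mathcal U.\tag{28}$$

For small $\eta$, the set $\Omega'\times\{|\omega|\le1\}$ is mapped into itself. For an orbit $(z_\nu,\omega_\nu)$ in this set, all the $X^k$ lie in $\mathcal D_0$, and

$$z_\nu=\Lambda(q^{2L\nu}).\tag{29}$$

Multiply $\mathcal P-(F,0)$ by a fixed cutoff function of $z$, equal to $1$ on $\Omega'$ and supported in the interior of $\mathcal B$. This extends $\mathcal P$ to all $z\in\mathbb R^d$ without changing these orbits. From now on, $C$ denotes constants independent of $\eta$.

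The dimension of $\omega$ depends on the choices above, so we make this independence precise. The dimensions are fixed by choice 1, because $n$ does not depend on $\kappa$. The error of that choice depends only on $z$ and affects only the first component of $\mathcal P$. Let $F_1$ be $F$ plus this error, after the cutoff. It is a compactly supported diffeomorphism, arbitrarily close to $F$ in $C^{s+1}$, and it maps $\overline{\Omega'}$ into $\Omega$. We fix $f$ with $\|F_1-F\|_{C^s}<\delta/2$, and write $F$ for $F_1$ below. Choices 2–5 then make $\eta$ arbitrarily small with the dimensions fixed.

b) *The diffeomorphism $F_\ell$.* Restrict $\mathcal P$ to the invariant subspace $\tau=0$, where it depends only on $\ell_{uu}(0)$ and $\ell_y(0)$. For each $\omega$, its first component is a diffeomorphism in $z$. So the relation $(z',\omega')=\mathcal P(z,\omega)$ can be written

$$z=\mathcal F(z',\omega),\qquad \omega'=\mathcal G(z',\omega),$$

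where $\mathcal F-F^{-1}$ and $\mathcal G$ are $O(\eta)$ in $C^{s+1}$. Lemma 2 gives a map $R$, which is $C^s$-close to $F^{-1}$ and hence a diffeomorphism, and a map $\Sigma=O(\eta)$. We give $\Sigma$ a zero $\tau$ component. With $F_\ell:=R^{-1}$, equations (20) become

$$\mathcal P(z,\Sigma(z))=\big(F_\ell(z),\Sigma(F_\ell(z))\big).\tag{30}$$

This proves (i) for small $\eta$.

c) *Asymptotic phase.* For any orbit of the extended map, let $\Delta_\nu:=|\omega_\nu-\Sigma(z_\nu)|$. Since $D_\omega\mathcal P=O(\eta)$, identity (30) gives

$$\Delta_{\nu+1}+|z_{\nu+1}-F_\ell(z_\nu)|\le C\eta\,\Delta_\nu.\tag{31}$$

Set $h_\nu(z_0,\omega_0):=F_\ell^{-\nu}(z_\nu)$. The Lipschitz constant of $F_\ell^{-1}$ is at most $C$, so $|h_{\nu+1}-h_\nu|\le(C\eta)^{\nu+1}$. Hence $h_\nu$ converges uniformly to a function $h$, which is jointly continuous in $(\ell,z_0,\omega_0)$. In the same way,

$$|z_\nu-F_\ell^{\,\nu}(h)|\le\sum_{j\ge\nu}\big|F_\ell^{\,\nu-j-1}(z_{j+1})-F_\ell^{\,\nu-j}(z_j)\big|\le(C\eta)^{\nu+1}.\tag{32}$$

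By the chain rule, the second derivatives of $h_\nu$ with respect to $z_0$ are bounded by $C^{\nu+1}$. Landau's inequality $\|D\phi\|_\infty^2\le C\|\phi\|_\infty\|D^2\phi\|_\infty$ on $\mathbb R^d$ then gives

$$|D_{z_0}(h_{\nu+1}-h_\nu)|\le(C\sqrt\eta)^{\nu+1}.$$

So, for each $\omega_0$, the map $h(\cdot,\omega_0)$ is $C^1$-close to the identity. In particular it is a diffeomorphism of $\mathbb R^d$, and the preimage of $\Omega$ lies in $\Omega'$.

d) *Initial states.* Let $\mathcal Z$ be the set of $(z_0,\omega_0,W)$ with $z_0\in\Omega'$, $|\omega_0|<1$, $\tau_0>\frac12$ and $W\in\mathcal W$. It is an open set of dimension

$$(2n+1)+(2n+3)=2r.$$

Proposition 2 associates a cascade with each point of $\mathcal Z$. The map $\psi_\ell:\mathcal Z\to\mathbb R^{2r}$ giving its initial state is continuous and injective. By invariance of domain, it is a homeomorphism onto an open set. Define

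$$\mathcal O_\ell:=\psi_\ell\big(\mathcal Z\cap\{h\in\Omega\}\big),\qquad h_\ell:=h\circ\psi_\ell^{-1}.$$

By c), $h_\ell$ is continuous, open and onto $\Omega$. Statement (ii) follows from Proposition 2. Statement (iii) follows from (29) and (32), once $C\eta\le\delta$.

To prove (iv), let $\bar\ell\in\mathcal U$ and $\bar Y\in\mathcal O_{\bar\ell}$. Take a small closed ball in $\mathcal Z$ around $\psi_{\bar\ell}^{-1}(\bar Y)$. For $\ell$ near $\bar\ell$, we have $h\in\Omega$ on this ball, and $\psi_{\bar\ell}^{-1}\circ\psi_\ell$ is uniformly close to the identity there. By Brouwer's theorem, its image contains the concentric ball of half the radius. So $\mathcal O_\ell$ contains a fixed neighbourhood of $\bar Y$. ∎

*Proof of Corollary 1.* We use two standard facts on transitive hyperbolic attractors. First, every $C^1$-close diffeomorphism has such an attractor in the same trapping region, with conjugate dynamics (Shub, 1987). Second, for a $C^2$ diffeomorphism, the orbit of Lebesgue almost every point of the basin is equidistributed for a measure whose support is the attractor (Bowen, 1975, Chapter 4).

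Thus the points of $\Omega$ whose orbits under $F_\ell$ accumulate on its whole attractor are dense. They form a $G_\delta$ set. Its preimage under the continuous open map $h_\ell$ is residual, and (6) gives the conclusion. ∎

**Remark 1.** The final condition in (1) is not essential. Shrink $\mathcal U$ around (24) so that it is invariant under $\ell(y,v,u)\mapsto\ell(y,-v,u)$, and so that the estimate in step e) of Proposition 2 holds on $[0,12]$. A cascade followed by a time-reversed cascade is then a local solution on $[0,12]$, with no constraint active at either end. The corresponding triples (Lagrangian, initial state, final state) form an open set.

Small smooth perturbations of the dynamics and of the constraints are also covered, provided that the orders remain two. Taking the constraint functions and their first two total derivatives as new variables reduces them to perturbations of $\ell$.

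### 6.2. Infinitely many stable modes

We use the one-parameter form of Newhouse's theorem (Newhouse, 1979; Robinson, 1983; see also Palis and Takens, 1993, Chapter 6 and Appendix 4):

*Let $F_\lambda$ be a $C^s$ family of surface diffeomorphisms, with $s$ finite and large enough. Assume that at $\lambda_0$ it generically unfolds a quadratic homoclinic tangency of a saddle fixed point whose Jacobian determinant has modulus less than one. Then there are parameter intervals, arbitrarily close to $\lambda_0$, in which a residual set of values of $\lambda$ gives infinitely many hyperbolic periodic sinks. These sinks can be taken in any prescribed neighbourhood of the closure of the orbit of tangency.*

The hypothesis persists, at a nearby parameter value, under $C^s$-small perturbations of the family.

*Proof of Theorem 2.* a) Take a smooth family $F_\lambda$ of diffeomorphisms of $\mathbb R^2$, with a common compact support and a common trapping disc $\Omega$, which has such a tangency in $\Omega$ at $\lambda=0$. We repeat the proof of Theorem 1 with $\lambda\in[-2,2]$ as a parameter.

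Take $f$ polynomial in $(\lambda,z)$. In Lemma 3, only the last affine map $f_{L-1}$ depends on $\lambda$. In Lemma 4, only the weights $m_{0,j}$ depend on $\lambda$, and they do so polynomially. We obtain a smooth family $\ell_{\varepsilon,\lambda}$. All the small constants can be chosen uniformly in $\lambda$. By (24), there is a nonempty open set $\mathcal N\subset\mathcal L$ such that the construction applies to $\ell_{\varepsilon,\lambda}+\pi$ for all $\lambda$ and all $\pi\in\mathcal N$.

In both applications of Lemma 2, adjoin $\lambda$ to the variable $Z$, with the dynamics $\lambda'=\lambda$. To have data defined for all real $\lambda$, compose them with a smooth function with values in $[-2,2]$, equal to the identity on $[-1,1]$ and constant near $\pm\infty$.

This gives diffeomorphisms $F_{\lambda,\pi}$, for $|\lambda|<1$, which are $C^s$-close to $F_\lambda$ jointly in $(\lambda,z)$. They depend continuously on $\pi$ in the uniform norm. By the bound on second derivatives, they also do so in $C^1$.

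b) Let $U_j$ be the set of $(\lambda,\pi)\in(-1,1)\times\mathcal N$ for which $F_{\lambda,\pi}$ has at least $j$ hyperbolic periodic sinks in $\Omega$. Each $U_j$ is open. Put $U:=\bigcap_jU_j$.

By Newhouse's theorem, for each $\pi$ there is an open interval $I$ with rational endpoints such that $I\times\{\pi\}\subset\overline U$. For fixed $I$, the set of such $\pi$ is closed in $\mathcal N$. By Baire's theorem, $\overline U$ contains a nonempty open set $V$.

The map $(\lambda,\pi)\mapsto\ell_{\varepsilon,\lambda}+\pi$ is continuous and open. Let $\mathcal V$ be the image of $V$. The image of each $U_j\cap V$ is open and dense in $\mathcal V$, so the intersection of these images is residual.

c) Consider a periodic sink of $F_{\lambda,\pi}$ in $\Omega$. The initial states for which $h_\ell(Y)$ is close to a given point of this sink form a nonempty open set. For these states, (31) and (32) show that $(z_\nu,\omega_\nu)$ approaches a fixed periodic orbit of $\mathcal P$. The ratios $q^k$, for $2L\nu\le k<2L(\nu+1)$, are continuous functions of $(z_\nu,\omega_\nu)$. Hence they approach a periodic sequence, which is a stable mode.

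By (29), distinct sinks give distinct modes. So every $\ell$ in the residual set of b) has infinitely many stable modes. A periodic sequence has finitely many shifts, so infinitely many remain distinct up to shifts.

For the linear quadratic statement, let $\pi$ range over the elements of $\mathcal N$ of the form $\frac12u^\top Q'u+c'^\top y$, with $Q'$ symmetric. By (24) they form a nonempty open subset of this finite dimensional space, and the same argument applies. ∎
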